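\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rs}{\mathcal{R}_\sigma}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Kst}{K^{\mathrm{state}}_\sigma}
\newcommand{\Kho}{K^{\mathrm{hor}}_\sigma}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\Swap}{\mathrm{Swap}}

\title{Spectral-Risk Safe Reinforcement Learning without Cost Memory:\\
Sharp $2^{|S|}$ and $\sqrt{H}$ Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with spectral risk constraints is solved on a state space augmented with the accumulated cost, yet deployed policies often do not observe that cost.
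Averaging it out yields a Markov policy with the same expected reward and expected costs, but possibly a much larger risk.
We determine the worst-case inflation of the risk for every spectrum, up to universal constants.
With $|S|$ states, it equals the inflation caused by multiplying the cost by independent noise that is nonzero with probability $2^{-|S|}$ and is then exponential with mean $2^{|S|}$.
The bound therefore does not depend on the horizon or the discount factor, but it is exponential in the number of states, with base exactly two.
With $H$ steps and any number of states, a similar law holds at scale $\sqrt H$, and no other Markov policy has a better worst-case guarantee.
The main tool is an upcrossing inequality of optimal order for sequences that look like martingales only one step at a time.
\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) maximizes reward subject to constraints on accumulated costs.
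If the constraints are expectations, a policy needs no memory.
Any history-dependent policy can be replaced by its \emph{Markov projection}, which draws each action from its conditional law given the current time and state, and no expected return changes \citep{derman,altman}.
The projection is also what time-indexed behavior cloning returns in the limit of infinite data.

Constraints on the tail of the cost do require memory.
\citet{kim} treat spectral risk constraints by adding the accumulated costs and the current discount to the state, and their guarantees concern policies on this augmented space.
Their experiments, however, restrict the networks to the original state.
This gap suggests a question: \emph{if a policy on the augmented space is safe, how unsafe can it become when the accumulated cost is averaged out?}
For conditional value at risk (CVaR) at level $\alpha$, equality of means limits the inflation to $1/(1-\alpha)$.
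That bound deteriorates as the constraint focuses on rarer events, and it has no analogue for unbounded spectra such as that of the Wang measure.

In this paper, we answer the question for all spectra, in terms of the number of states and in terms of the horizon.
The simplest case concerns a process on $n$ states that makes a marked transition at most once.
The Markov chain with the same one-step laws makes that transition a number of times whose tail is exponential with scale $O(2^n)$, however long the chain runs, and this scale is attained.
We make three contributions.
\begin{itemize}
\item We prove a \emph{state law}. For CVaR with tail mass $\tau=1-\alpha\le 2^{-|S|}$, the worst-case inflation is of order $2^{|S|}\log\bigl(e/(\tau 2^{|S|})\bigr)$.
\item We prove a \emph{horizon law}. For CVaR with $\log H\ll\log(1/\tau)\ll H$, the worst-case inflation is $(1+o(1))\sqrt{2H\log(1/\tau)}$.
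\item We show that, with an unrestricted number of constraints, the horizon law is also the exact price of using the best Markov policy.
\end{itemize}

\section{Related Work}

Earlier work can be grouped by whether it uses memory, shows that memory is needed, or compares a process with its Markov counterpart.
The first group establishes that cost augmentation suffices for CVaR \citep{ott}, spectral objectives \citep{glauner}, and spectral constraints \citep{kim,ren}.
The second gives small separating examples.
\citet{wangoce} exhibit a process in which Markov policies have suboptimal CVaR.
\citet{lazzati} give a three-step process in which no Markov policy reproduces an expert's return distribution.
These examples show constant gaps and do not determine how the gap can grow.

The third group is mathematically the closest.
\citet{sonin87} proved that a bounded martingale with boundedly many values at each time admits a deterministic moving barrier that is crossed finitely often in expectation.
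He went on to compare Markov chains with other sequences having the same pair marginals, for events at infinity \citep{sonin91}.
Lemma~\ref{lem:up} is a quantitative relative of the barrier theorem, and the idea of inducting on the number of values comes from that line of work.
We are not aware of an earlier determination of the order $2^n$.
Our entropy estimate follows work on the maximal variation of martingales \citep{mertens,neyman}, and we apply it in both directions of time as in \citet{lyons}.
Our exponential lower bound simulates countercurrent exchange with few states by reusing them recursively, in the manner of \citet{savitch}.

\section{Backgrounds}

\subsection{Constrained Markov Decision Processes}

A constrained Markov decision process (CMDP) has finite state and action spaces $S$ and $A$, a transition kernel, an initial distribution, a discount factor $\gamma\in(0,1)$, a reward, and cost functions with values in $[0,C_{\max}]$.
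Policies may be randomized and history-dependent.
For a cost function $C$, let
\[
G^\pi_H:=\sum\nolimits_{t=0}^{H-1}\gamma^tC(s_t,a_t,s_{t+1}),\qquad G^\pi:=G^\pi_\infty .
\]
The symbols $\lesssim$ and $\asymp$ hide universal positive constants, and logarithms are natural.

\subsection{Spectral Risk Measures}

A spectrum is a nondecreasing function $\sigma\ge0$ on $[0,1)$ with integral one. It may be unbounded.
The spectral risk of $X\ge0$ is $\Rs(X):=\int_0^1F_X^{-1}(u)\sigma(u)\,du$ \citep{acerbi}.
Put $h(u):=\int_{1-u}^1\sigma$ and $\Lambda_X(\tau):=\int_{1-\tau}^1F_X^{-1}$, so that $\mathrm{CVaR}_{1-\tau}(X)=\Lambda_X(\tau)/\tau$.
We use the standard identities
\begin{align}
\Lambda_X(\tau)&=\max_{0\le f\le1,\ \E f=\tau}\E[fX]=\min_{x\ge0}\bigl\{\tau x+\E(X-x)_+\bigr\},\label{eq:dual}\\
\Rs(X)&=\int_0^\infty h(\Pp(X>y))\,dy=\int_{(0,1]}\Lambda_X(\tau)\,\nu(d\tau),\label{eq:mix}
\end{align}
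where the measure $\nu$ satisfies $\nu((v,1])=\sigma(1-v)$ for almost every $v$.
We set $\Lambda_X(\tau):=\E X$ for $\tau>1$.
Throughout, $B_u$ is a Bernoulli variable with mean $u$, independent of everything else.
Thus $\Rs(B_u)=h(u)$ and $\Lambda_{B_uX}(\tau)=u\Lambda_X(\tau/u)$.

\subsection{Augmented States and the Markov Projection}

The augmented state of \citet{kim} is $(s_t,e_t,b_t)$, where $b_t=\gamma^t$ is a clock and $b_te_t$ is the discounted cost accumulated before time $t$.
The Markov projection of $\pi$ keeps the clock and discards the rest:
\[
\bar\pi_t(a|s):=\Pp^\pi(a_t=a\mid s_t=s).
\]
By induction on $t$, the transition $(s_t,a_t,s_{t+1})$ has the same law under $\pi$ and $\bar\pi$ \citep{derman}.
Apart from unreachable states, $\bar\pi$ is the only Markov policy with this property.
It does not depend on $C$, so our upper bounds apply to all constraints at once.

Projecting onto the augmented state instead preserves both $\bar\pi$ and the law of the cost return \citep{lazzati}.
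Our worst cases are therefore the same over augmented-state policies as over all policies.

We keep the clock because nothing beyond the trivial bound $\sup\sigma$ survives without it.

\begin{proposition}\label{prop:clock}
Let $\pi^\circ(a|s)\propto\sum_t\gamma^t\Pp^\pi(s_t=s,a_t=a)$ be the stationary projection.
For every $\gamma$, the supremum of $\Rs(G^{\pi^\circ})/\Rs(G^\pi)$ over two-state CMDPs and their policies is $\sup\sigma$.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\section{Main Results}

We study the worst-case inflation factors
\[
\Kst(n):=\sup_{|S|\le n}\frac{\Rs(G^{\bar\pi})}{\Rs(G^\pi)},\qquad
\Kho(H):=\sup\frac{\Rs(G_H^{\bar\pi})}{\Rs(G_H^\pi)} .
\]
Both suprema range over CMDPs, including the discount factor, and over policies for which the denominator is positive.
For a random variable $Z\ge0$, let
\[
\|Z\|_\sigma:=\sup_{0<u\le1}\frac{\Rs(B_uZ)}{\Rs(B_u)}
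=\sup_{0<u\le1}\frac1{h(u)}\int_0^\infty h\bigl(u\,\Pp(Z>y)\bigr)\,dy .
\]
This is the largest inflation caused by multiplying an indicator cost by the independent noise $Z$.
Let $\xi$ be a standard exponential variable.

\begin{theorem}[State law]\label{thm:state}
For every spectrum $\sigma$ and every $n\ge3$,
\[
\Kst(n)\asymp\bigl\|B_{2^{-n}}\cdot2^n\xi\bigr\|_\sigma .
\]
\end{theorem}

\begin{theorem}[Horizon law]\label{thm:hor}
For every spectrum $\sigma$ and every $H\ge1$,
\[
\Kho(H)\asymp\bigl\|B_{1/\sqrt H}\cdot\min\{\sqrt{H\xi},H\}\bigr\|_\sigma .
\]
\end{theorem}

The implied constants do not depend on $\sigma$.
Section~\ref{sec:examples} evaluates both expressions for common risk measures.

The two upper bounds start in the same way.
Fix a finite $H$, and write $\E$ and $\bar\E$ for expectation under $\pi$ and $\bar\pi$.
A \emph{test} is a function $f$ of the $H$-step trajectory with values in $[0,1]$.
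One should think of it as the indicator of the worst outcomes of $\bar\pi$.
Let $\tau:=\bar\E f>0$ and
\[
V_t:=\bar\E[f\mid s_t],\qquad Q_t:=\bar\E[f\mid s_t,a_t,s_{t+1}],\qquad Q^*:=\max_{t<H}Q_t .
\]
We regard $V_t$ and $Q_t$ as fixed functions of the state and the transition, so they can be evaluated along trajectories of $\pi$.
Since single transitions have the same law under both policies,
\begin{equation}\label{eq:key}
\bar\E[fG_H^{\bar\pi}]=\sum\nolimits_{t<H}\gamma^t\,\E[C(s_t,a_t,s_{t+1})Q_t]\le\E[G_H^\pi Q^*].
\end{equation}
It remains to bound how high a policy with memory can steer $Q_t$.

To treat both laws together, let $\varphi(z):=2^nz$ or $\varphi(z):=\min\{\sqrt{Hz},H\}$, respectively, and put
\[
r:=\varphi(1),\qquad \kappa(\theta):=\varphi(\log(e/\theta)),\qquad Z:=B_{1/r}\,\varphi(\xi).
\]

\begin{lemma}[Reduction]\label{lem:red}
\emph{(a)} Let $c\ge1$. If $\E(Q^*-c\theta)_+\le c\tau\kappa(\theta)$ for all tests and all $\theta\in(0,1]$, then
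$\Rs(G_H^{\bar\pi})\le2ec\,\|Z\|_\sigma\Rs(G_H^\pi)$.

\emph{(b)} Let $c>0$. Suppose that nonnegative variables $X_L$ satisfy, for each $\theta\in(0,1]$ and all sufficiently large $L$,
\begin{equation}\label{eq:low}
\E(X_L-c\kappa(\theta))_+\ge c\theta .
\end{equation}
Then $\liminf_L\Rs(B_uX_L)\ge\frac c2\Rs(B_uZ)$ for every $u\in(0,1]$.
\end{lemma}

Under $\pi$, the sequence $V_t$ need not be a martingale. It does retain the one-step identities
\begin{equation}\label{eq:bal}
\E[Q_t\mid V_t]=V_t,\qquad \E[Q_t\mid V_{t+1}]=V_{t+1}.
\end{equation}
To measure its movement near a level $x$, let $\lambda_{v,q}(x):=|q-x|$ if $x$ lies between $v$ and $q$, and $\lambda_{v,q}(x):=0$ otherwise.
Define the \emph{energy density}
\[
\ell_t(x):=\E\bigl[\lambda_{V_t,Q_t}(x)+\lambda_{V_{t+1},Q_t}(x)\bigr].
\]

\begin{lemma}[Energy]\label{lem:energy}
For every test and every $\theta\in(0,1]$,
\[
\sum_{t<H}\int_0^1\frac{\ell_t(x)}{x+\theta}\,dx\le2\tau\log(e/\theta).
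\]
\end{lemma}

The next two sections turn this bound into the hypothesis of Lemma~\ref{lem:red}(a) and give matching examples.

\section{State Law: Projection with Finitely Many States}

\subsection{An Upcrossing Inequality}

For an open interval $I=(a,b)$ and a time range $T=[t_0,t_1]$, let $\En(I,T):=\sum_{t=t_0}^{t_1-1}\int_I\ell_t$.
Let $U(I,T)$ be the number of \emph{upcrossings}: pairs $t<t'$ in $T$ such that $V_t\le a$, $V_{t'}\ge b$, and all intermediate values lie in $I$.

\begin{lemma}[Upcrossings]\label{lem:up}
There are constants $\Gamma_m\lesssim2^m$ with the following property.
Let $(V_t,Q_t)$ be any finitely supported random variables satisfying \eqref{eq:bal}.
If at most $m$ support points of $V_t$ lie in $I$ for each $t\in T$, then
\[
|I|^2\,\E U(I,T)\le\Gamma_m\,\En(I,T).
\]
\end{lemma}

For martingales, such a bound holds with an absolute constant.
Here nothing is assumed about the dependence between different steps.
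The proof divides time into periods during which some small window always contains a support point.
Each side of that window contains at most $m-1$ points, and passing to the two sides costs a factor of about two.
A period ends only after every window has been vacated, so the energy pays for the cuts between periods.

\subsection{Recursive Construction}\label{sec:swap}

For the lower bound, the agent may move to any state for free, or stay in place and \emph{pay} a cost of one.
We describe policies by how they move probability mass.
Mass is \emph{blue} if it has not paid and \emph{red} otherwise.
An augmented-state policy sees the time and the color, so it can move any available amount of either color.
Its projection moves the same total amounts without regard to color.
Mass that is not mentioned stays in place.

The routine $\Swap_k(\sx,\sy;\epsilon)$ acts on two states $\sx,\sy$ and uses auxiliary states $\sz_1,\dots,\sz_k$ that are initially empty.
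The routine $\Swap_0$ takes one step, in which blue mass $\epsilon$ moves from $\sx$ to $\sy$ and red mass $\epsilon$ moves from $\sy$ to $\sx$.
With $\omega_k:=(2^k+1)/2$, $M:=64\omega_k^2$, $\delta:=\epsilon/M$, and $\sz:=\sz_{k+1}$, the routine $\Swap_{k+1}(\sx,\sy;\epsilon)$ is:
\begin{enumerate}
\item Move blue mass $2\delta$ from $\sx$ to $\sz$ and red mass $2\delta$ from $\sy$ to $\sz$.
\item For $M$ rounds, call $\Swap_k(\sx,\sz;\delta)$ and then $\Swap_k(\sz,\sy;\delta)$.
\item Move blue mass $2\delta$ from $\sz$ to $\sx$ and red mass $2\delta$ from $\sz$ to $\sy$.
\end{enumerate}
The \emph{leak} of a call is the probability, under the projection, of being in $\sx$ before the call and in $\sy$ after it.

\begin{lemma}[Swap]\label{lem:swap}
Suppose that $\sx$ holds blue mass at least $2\epsilon$ and $\sy$ holds red mass at least $2\epsilon$.
Then $\Swap_k(\sx,\sy;\epsilon)$ can be executed, and it has the same net effect on the colored masses as $\Swap_0(\sx,\sy;\epsilon)$.
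Its leak is at most $\epsilon/\omega_k$ and equals the corresponding probability from $\sy$ to $\sx$.
\end{lemma}

Each extra state roughly halves the leak, because both calls in a round share their auxiliary states.
A policy with memory can thus carry each agent into $\sy$, let it pay once, and carry it out again.
The projection rarely enters $\sy$, but then stays there for at least about $2^k$ calls and keeps paying.

\section{Horizon Law: Projection with Finitely Many Steps}

\subsection{Variation Bound}

With arbitrarily many states, the number of steps limits the growth of $Q_t$.

\begin{lemma}\label{lem:var}
For every test and $\theta\in(0,1]$, $\ \E(Q^*-\theta)_+\le7\tau\min\{\sqrt{H\log(e/\theta)},H\}$.
\end{lemma}

The matching example is a cycle of length $H$ with cost one at a single state.
The policy starts uniformly, picks one of the two directions with equal probability, and keeps it.
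It pays exactly once in $H$ steps, whereas its projection is a simple random walk.
For CVaR, this example also gives the leading constant.

\begin{theorem}\label{thm:const}
For $\mathrm{CVaR}_{1-\tau}$, we have $\Kho(H)\le1+\sqrt{2H\log(1/\tau)}$.
The ratio of the two sides tends to one if $H\to\infty$ with $\log H=o(\log(1/\tau))$ and $\log(1/\tau)=o(H)$.
\end{theorem}

Truncation extends these upper bounds to the infinite discounted sum: for every $H$,
\[
\Rs(G^{\bar\pi})\le\Kho(H)\,\Rs(G^\pi)+\gamma^HC_{\max}/(1-\gamma).
\]

\subsection{Optimality among Markov Policies}

A learner need not match the marginals of a policy with memory. In the worst case, this freedom does not help.

\begin{theorem}\label{thm:best}
Consider $H$-step problems with finitely many constraints, each of which bounds either $\Rs$ or the expectation of a cost return.
The factor $\Kho(H)$ is the least $K\ge1$ with the following property: in every such problem, the reward of every feasible policy is matched by a Markov policy that is feasible after all thresholds are multiplied by $K$.
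\end{theorem}

\section{Results for Specific Risk Measures}\label{sec:examples}

Table~\ref{tab} evaluates the two laws for the three families considered by \citet{kim}.
For CVaR, losing a constant fraction of the trivial factor $1/\tau$ requires on the order of $\tau^{-2}$ steps, but only $\log_2(1/\tau)+O(1)$ states.
For the Wang measure \citep{wang}, the inflation is finite for each state space and has no uniform bound.

\begin{table}[h]
\centering
\caption{Order of the worst-case inflation, where $\tau=1-\alpha$ in the first row. The constants are universal in the first row and depend on $\alpha>0$ in the second.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
&$n$ states&$H$ steps\\
\midrule
$\mathrm{CVaR}_\alpha$, $\mathrm{Pow}_\alpha$
&$\min\bigl\{\frac1\tau,\,2^n\log\bigl(e+\frac1{\tau2^n}\bigr)\bigr\}$
&$\min\Bigl\{\frac1\tau,\,\sqrt{H\log\bigl(e+\frac1{\tau\sqrt H}\bigr)},\,H\Bigr\}$\\[6pt]
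$\mathrm{Wang}_\alpha$&$\exp\bigl(\alpha\sqrt{2n\log2}\bigr)$&$\exp\bigl(\alpha\sqrt{\log H}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Limitations}

We determined how much spectral risk can be created by averaging the accumulated cost out of a policy.
The governing scales are $2^{|S|}$ and $\sqrt H$ for every spectrum.
These are worst-case results, and the constants in the state law are not optimized.
Its lower bound uses long schedules and discount factors close to one, and it concerns the projection rather than the best Markov policy.
Theorem~\ref{thm:best} does concern the best Markov policy, but its lower bound uses many constraints.
We have not determined the joint dependence on $|S|$ and $H$, or the price of the best Markov policy under a fixed number of constraints.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
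The stationary projection preserves expected discounted costs \citep{altman}.
The upper bound then follows from $\E X\le\Rs(X)\le(\sup\sigma)\E X$.

For the lower bound, let the agent either wait for free or pay one and enter a cost-free absorbing state.
If $\pi$ pays at time $t$, then $G^\pi=\gamma^t$.
The policy $\pi^\circ$ pays with some probability $p\le\gamma^t$ at each step until it is absorbed.
Payments in the first $m$ steps have total probability at most $mp$.
They contribute a fraction $1-\gamma^m(1-p)^m\ge1-\gamma^m$ of the mean $\gamma^t$.
Hence $\Rs(G^{\pi^\circ})\ge\sigma(1-mp)(1-\gamma^m)\gamma^t$ when $mp<1$.
Let $t\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
In both cases, $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$.
Let $\psi(\tau):=\tau\kappa(r\tau)$ for $r\tau\le1$, and $\psi(\tau):=1$ otherwise.
For $v=r\tau\le1$, the memoryless property of $\xi$ gives $\Lambda_Z(\tau)=\tau\,\E\varphi(\log(1/v)+\xi)$.
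Both $\Lambda_Z$ and $\psi$ are constant for $\tau\ge1/r$.
Jensen's inequality and $\Pp(\xi\ge1)=1/e$ therefore give
\begin{equation}\label{eq:psi}
\psi/e\le\Lambda_Z\le\psi .
\end{equation}

(a) Let $F$ be an event of probability $u>0$ under $\pi$.
If $r\tau\le u$, take $\theta=r\tau/u$. Since $\kappa\ge r$,
\[
\E[Q^*\mathbf 1_F]\le c\theta u+c\tau\kappa(\theta)\le2c\tau\kappa(\theta)=2cu\,\psi(\tau/u).
\]
If $r\tau>u$, the final bound holds because $Q^*\le1$.
So $\E[Q^*\mathbf 1_F]\le2ec\,\Lambda_{B_uZ}(\tau)$ in both cases.
Choose $f$ attaining the maximum in \eqref{eq:dual} for $G_H^{\bar\pi}$, and let $u(y):=\Pp(G_H^\pi>y)$.
By \eqref{eq:key},
\[
\Lambda_{G_H^{\bar\pi}}(\tau)\le\int_0^\infty\E\bigl[Q^*\mathbf 1_{G_H^\pi>y}\bigr]dy\le2ec\int_0^\infty\Lambda_{B_{u(y)}Z}(\tau)\,dy .
\]
Integrate against $\nu$, and use \eqref{eq:mix} and $\Rs(B_uZ)\le\|Z\|_\sigma h(u)$.

(b) The minimum in \eqref{eq:dual} shows that, for every $x\ge0$,
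\begin{equation}\label{eq:minlow}
\Lambda_X(\tau)\ge\min\{\tau x,\ \E(X-x)_+\}.
\end{equation}
For $v=r\tau\le1$, take $\theta=\sqrt v$ and $x=c\kappa(\theta)$.
Concavity gives $\kappa(\theta)\ge\kappa(v)/2$ and $\psi(\tau)\le v\log(e/v)\le2\theta$.
Hence $\Lambda_{X_L}(\tau)\ge\frac c2\psi(\tau)\ge\frac c2\Lambda_Z(\tau)$ for large $L$.
Monotonicity extends this to $\tau>1/r$.
Apply $\Lambda_{B_uX}(\tau)=u\Lambda_X(\tau/u)$ and Fatou's lemma in \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For a function $g$ with Lipschitz derivative, Taylor's formula reads
\begin{equation}\label{eq:taylor}
g(q)-g(v)-g'(v)(q-v)=\int g''(x)\lambda_{v,q}(x)\,dx .
\end{equation}
Take $g(x)=(x+\theta)\log(1+x/\theta)-x$ on $[0,1]$, so that $g''(x)=1/(x+\theta)$.
Both sides of \eqref{eq:taylor} then equal
\[
D_\theta(q,v):=(q+\theta)\log\frac{q+\theta}{v+\theta}-q+v,
\]
which is jointly convex in $(q,v)$.

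Write $w_t=(s_t,a_t,s_{t+1})$ and $M_t:=\bar\E[f\mid s_0,a_0,\dots,s_t]$.
The tower property gives $\bar\E[M_{t+1}\mid w_t]=Q_t$.
Under $\bar\pi$, the past is independent of $w_t$ given $s_t$, so $\bar\E[M_t\mid w_t]=V_t$.
By Jensen's inequality and the martingale property,
\[
\bar\E D_\theta(Q_t,V_t)\le\bar\E D_\theta(M_{t+1},M_t)=\bar\E g(M_{t+1})-\bar\E g(M_t).
\]
These terms sum to at most $\bar\E g(f)-g(\tau)$.

Likewise, the backward martingale $N_t:=\bar\E[f\mid s_t,a_t,\dots,s_H]$ satisfies $\bar\E[N_t\mid w_t]=Q_t$ and $\bar\E[N_{t+1}\mid w_t]=V_{t+1}$.
It gives the same bound for $\sum_t\bar\E D_\theta(Q_t,V_{t+1})$.
Each summand depends on one transition, so $\bar\E$ can be replaced by $\E$:
\begin{equation}\label{eq:ent}
\sum_{t<H}\E\bigl[D_\theta(Q_t,V_t)+D_\theta(Q_t,V_{t+1})\bigr]\le2\bigl(\bar\E g(f)-g(\tau)\bigr).
\end{equation}
The left side is the quantity in the lemma.
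Finally, $g$ is convex and nonnegative with $g(0)=0$, so
$\bar\E g(f)-g(\tau)\le\tau g(1)\le\tau\log(1+1/\theta)\le\tau\log(e/\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
We use three facts.
First, if $J\subset I$ is a nonempty open interval, then $U(I,T)\le U(J,T)$.
Second, the linear term of \eqref{eq:taylor} has mean zero by \eqref{eq:bal}.
Comparing both $V_t$ and $V_{t+1}$ with $Q_t$ gives
\begin{equation}\label{eq:drift}
|\E g(V_{t+1})-\E g(V_t)|\le\int|g''|\,\ell_t .
\end{equation}
Third, suppose that $V_t\le a$ and $V_{t+1}\ge b$.
Then each $x\in I=(a,b)$ lies between $Q_t$ and one of $V_t,V_{t+1}$.
Since $\int_I|q-x|\,dx\ge|I|^2/4$ for every $q$,
\begin{equation}\label{eq:jump}
|I|^2\,\Pp(V_t\le a,\ V_{t+1}\ge b)\le4\int_I\ell_t .
\end{equation}

We induct on $m$.
For $m=0$, every upcrossing takes one step, so \eqref{eq:jump} allows $\Gamma_0=4$.
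For $m\ge1$, put $k=4(m+1)^2$, $\eta=|I|/k$, and $x_i=a+i\eta$.
Define the windows $J_i=(x_{i-1},x_{i+1})\subset I$ for $1\le i\le k-1$, and the core $I'=(x_1,x_{k-1})$.
It suffices to bound $\E U(I',T)$.

\emph{Dividing time.}
Call $J_i$ vacant at time $t$ if $\Pp(V_t\in J_i)=0$.
Let $u_0=t_0$.
Let $u_j$ be the first $t\in(u_{j-1},t_1]$ such that every window is vacant at some time in $[u_{j-1},t]$, and stop when no such $t$ exists.
These times are deterministic.
Cut $T$ at $u_j-1$ and at $u_j$ for each $j\ge1$.
By construction, every resulting piece with more than one step has a window that is never vacant during that piece.

An upcrossing of $I'$ either lies within one piece or contains a cut $t$ in its interior.
In the latter case $V_t\in I'$, and each cut is interior to at most one upcrossing.

\emph{The cuts.}
Let $\chi(z)=1-3z^2+2|z|^3$ for $|z|\le1$ and $\chi(z)=0$ otherwise, and put $g_i(x)=\chi((x-x_i)/\eta)$.
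Then $g_i$ has a Lipschitz derivative, vanishes outside $J_i$, and satisfies $|g_i''|\le6/\eta^2$.
Moreover, $\sum_ig_i=1$ on $I'$.

Each $\E g_i(V_t)$ is zero at some time in $[u_{j-1},u_j]$.
By \eqref{eq:drift}, every $t$ in this range therefore satisfies
\[
\Pp(V_t\in I')\le\sum_i\E g_i(V_t)\le\frac6{\eta^2}\sum_i\En(J_i,[u_{j-1},u_j])\le\frac{12}{\eta^2}\En(I,[u_{j-1},u_j]).
\]
The last step holds because no point lies in more than two windows.
There are two cuts for each $j$, so the cuts contribute at most $24k^2\En(I,T)/|I|^2$ to $\E U(I',T)$.

\emph{The pieces.}
Suppose that $J_i$ is never vacant during a piece $T'$.
Removing the closure of $J_i$ from $I'$ leaves one or two open intervals of total length at least $(k-4)\eta$.
Their squared lengths sum to at least $(k-4)^2\eta^2/2$.
Each of them contains at most $m-1$ support points at every time in $T'$, and each has at least $U(I',T')$ upcrossings.
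Adding the induction hypotheses for these intervals gives
\[
|I|^2\,\E U(I',T')\le2\Gamma_{m-1}(1-4/k)^{-2}\,\En(I,T').
\]
For a one-step piece, the same bound follows from \eqref{eq:jump} applied to $I'$, since $\Gamma_{m-1}\ge4$.

Summing over pieces and cuts, we may take
\[
\Gamma_m=2\Gamma_{m-1}\bigl(1-(m+1)^{-2}\bigr)^{-2}+384(m+1)^4 .
\]
Because $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$, we obtain
$2^{-m}\Gamma_m\le4\bigl(4+384\sum_{j\ge1}2^{-j}(j+1)^4\bigr)<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
The case $k=0$ is immediate. Assume the claim for $k$.

At the start of each round of $\Swap_{k+1}$, the state $\sz$ holds mass $2\delta$ of each color.
The blue mass in $\sx$ and the red mass in $\sy$ are each at least $2\epsilon-2\delta-(M-1)\delta\ge2\delta$.
After the first call, $\sz$ holds blue mass $3\delta$.
So both calls can be executed, and together they restore the contents of $\sz$.
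The $M$ rounds have the stated net effect, and step 3 empties $\sz$.
The total masses of $\sx$ and $\sy$ are restored, so the leaks in the two directions are equal.

The projected transition probabilities depend only on total masses and total amounts moved, and these are the same in every round.
Hence the two calls have leaks $\phi_1,\phi_2\le\delta/\omega_k$ that do not depend on the round.
Observe the projected chain only between calls, when $\sz$ has mass $4\delta$.
From $\sz$, it moves to $\sx$ in a first call with probability $p_1=\phi_1/(4\delta)$.
It moves to $\sy$ in a second call with probability $p_2=\phi_2/(4\delta)$.

Consider a trajectory that starts in $\sx$ and ends in $\sy$.
It either moves from $\sx$ to $\sz$ in step 1, or moves from $\sz$ to $\sy$ in step 3, or in some round enters $\sz$ from $\sx$ and next leaves $\sz$ for $\sy$ during step 2.
The first two events have total probability at most $4\delta$.
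For a given round, the third has probability zero if $\phi_1\phi_2=0$, and otherwise at most
\[
\phi_1p_2\sum_{i\ge0}\bigl((1-p_1)(1-p_2)\bigr)^i
=\Bigl(\frac1{\phi_1}+\frac1{\phi_2}-\frac1{4\delta}\Bigr)^{-1}\le\frac\delta{2\omega_k-1/4}.
\]
The leak of $\Swap_{k+1}$ is therefore at most
\[
\epsilon\Bigl(\frac1{16\omega_k^2}+\frac1{2\omega_k-1/4}\Bigr)\le\frac\epsilon{2\omega_k-1/2}=\frac\epsilon{\omega_{k+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\emph{Upper bound.}
Fix a finite $H$, a test, and $\theta\in(0,1]$.
Each $V_t$ takes at most $n$ values.
For $j\ge0$, let $\theta_j=2^j\theta$, $I_j=(\theta_j,2\theta_j)$, and $\En_j=\En(I_j,[0,H])$.
Since $x+\theta\le3\theta_j$ on $I_j$, Lemma~\ref{lem:energy} gives $\sum_j\En_j/\theta_j\le6\tau\log(e/\theta)$.

If $Q^*\ge4\theta_j$, then $V_0>\theta_j$, or $V$ upcrosses $I_j$, or some $t$ has $V_t<2\theta_j$ and $Q_t\ge4\theta_j$.
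In the last case, $\int_{I_{j+1}}\lambda_{V_t,Q_t}\ge\theta_{j+1}^2/2$.
Lemma~\ref{lem:up} thus yields
\[
\Pp(Q^*\ge4\theta_j)\le\Pp(V_0>\theta_j)+\frac{\Gamma_n\En_j}{\theta_j^2}+\frac{2\En_{j+1}}{\theta_{j+1}^2}.
\]
Using $\sum_j\theta_j\mathbf 1_{V_0>\theta_j}\le2V_0$, we get
\[
\E(Q^*-4\theta)_+\le\sum_j4\theta_j\Pp(Q^*\ge4\theta_j)\le8\tau+24(\Gamma_n+1)\tau\log(e/\theta)\lesssim\tau\kappa(\theta).
\]
Apply Lemma~\ref{lem:red}(a) and let $H\to\infty$. The truncated returns converge uniformly, so their risks converge.

\emph{Lower bound.}
Let $k=n-3$, and use the states $\sx,\sy,\sz_1,\dots,\sz_k$ and one idle state.
Take an even $L\ge4$ and put $\delta=1/(2L)$.
Start with all mass in $\sx$, move mass $2\delta$ to $\sy$, and let that mass pay.
Then repeat the following round $L$ times: call $\Swap_k(\sx,\sy;\delta)$, and let the blue mass $\delta$ in $\sy$ pay.
Afterwards, do nothing.
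Each round starts with red mass $2\delta$ in $\sy$ and blue mass at least $1/2-\delta\ge2\delta$ in $\sx$, so the schedule can be executed.
No trajectory pays twice.

Let $X_L$ be the number of payments under the projection.
By Lemma~\ref{lem:swap}, a trajectory in $\sy$ before a call is in $\sy$ after it with probability at least $1-1/(2\omega_k)\ge e^{-1/\omega_k}$.
It then pays according to an independent fair coin.
Fix an integer $0\le x\le L/4$.
Given a payment in one of the first $L/2$ rounds, at least $x$ more payments occur in the next $2x$ rounds with probability at least $\frac12e^{-2x/\omega_k}$.
The first $L/2$ rounds contain $1/4$ of a payment in expectation.
Since $(X_L-x)_+$ counts the payments that are followed by at least $x$ more,
\[
\E(X_L-x)_+\ge\tfrac18e^{-2x/\omega_k}.
\]
We have $\omega_k\ge\max\{1,2^{n-4}\}$.
Taking $x=\lceil\kappa(\theta)/32\rceil$ makes the right side at least $\theta/(8e^3)$.
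This proves \eqref{eq:low} with $c=1/200$ for large $L$.

Finally, start in the idle state with probability $1-u$, and multiply all masses above by $u$.
The risk of $\pi$ is at most $\Rs(B_u)$.
The schedule is finite, so the risk of $\bar\pi$ tends to $\Rs(B_uX_L)$ as $\gamma\to1$.
Apply Lemma~\ref{lem:red}(b) and take the supremum over $u$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:hor}, \ref{thm:const}, and~\ref{thm:best}}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By \eqref{eq:taylor}, $D_\theta(q,v)\ge(q-v)^2/(2\max\{q,v\}+2\theta)$. Consequently,
\[
|(q-\theta)_+-(v-\theta)_+|\le2\sqrt{(q+v)D_\theta(q,v)},
\]
because the left side vanishes unless $\max\{q,v\}>\theta$.
Sum this over the $2H$ consecutive pairs in $V_0,Q_0,V_1,\dots,Q_{H-1},V_H$.
Each of these variables has mean $\tau$, so the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} give
\[
\E(Q^*-\theta)_+\le\tau+2\sqrt{4H\tau\cdot2\tau\log(e/\theta)}\le7\tau\sqrt{H\log(e/\theta)}.
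\]
Also, $\E Q^*\le\sum_t\E Q_t=H\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hor}]
The upper bound follows from Lemmas~\ref{lem:var} and~\ref{lem:red}(a).
For $H<32$, the lower bound holds because $Z\le32$ and $\Kho(H)\ge1$.

For $H\ge32$, use the cycle, and let $X$ count the visits of the projection to the costly state at times $0,\dots,H-1$.
Let $W_m$ be a simple random walk on $\mathbb Z$ started at zero.
Each excursion consists of one step followed by a passage over distance one.
So the time of the $x$th return has the law of $x$ plus the hitting time of level $x$.
Returns on $\mathbb Z$ are also returns on the cycle, and the position on the cycle is uniform at every time.
Counting the visits that are followed by at least $x$ more gives, for integers $x\ge1$,
\begin{equation}\label{eq:cycle}
\E(X-x)_+\ge\frac1H\sum_{t=0}^{H-1-x}\Pp\Bigl(\max_{j\le H-1-t-x}W_j\ge x\Bigr).
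\end{equation}
For $x\le H/16$, the right side is at least $\frac12\Pp(W_m\ge x)$, where $m=\lfloor H/2\rfloor-x\ge H/4$.
The standard binomial estimate states that $\Pp(W_m\ge x)\ge c_1e^{-c_2x^2/m}$ for $0\le x\le m/4$, with universal $c_1,c_2>0$.

Take $x=\lceil c\kappa(\theta)\rceil$ with $c\le1/32$.
Then $x\le H/16$ and $x^2\le2c^2H\log(e/\theta)+2$.
Hence \eqref{eq:low} holds with $X_L=X$ for a sufficiently small universal $c$.
Add an idle state of probability $1-u$, let $\gamma\to1$, and apply Lemma~\ref{lem:red}(b) as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $\theta\to0$ in \eqref{eq:ent}.
Its right side tends to $2(\bar\E[f\log f]-\tau\log\tau)\le2\tau\log(1/\tau)$.
For $V\in\{V_t,V_{t+1}\}$, Pinsker's inequality for the densities $Q_t/\tau$ and $V/\tau$ gives $\E|Q_t-V|\le\sqrt{2\tau\,\E D_0(Q_t,V)}$.
Along every trajectory,
\[
2Q^*\le V_0+V_H+\sum\nolimits_{t<H}\bigl(|Q_t-V_t|+|Q_t-V_{t+1}|\bigr).
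\]
The Cauchy--Schwarz inequality now yields $\E Q^*\le K\tau$, where $K=1+\sqrt{2H\log(1/\tau)}$.
The variable $Q^*/K$ lies in $[0,1]$ and has mean at most $\tau$.
So \eqref{eq:dual} and \eqref{eq:key} give $\Lambda_{G_H^{\bar\pi}}(\tau)\le K\Lambda_{G_H^\pi}(\tau)$.

For the converse, fix $\epsilon\in(0,1)$ and let $x=\lfloor(1-\epsilon)\sqrt{2H\log(1/\tau)}\rfloor$.
Then $\sqrt H\ll x\ll H$.
In this range, the moderate deviation estimate is $\log\Pp(W_{H-1-x}\ge x)=-(1+o(1))x^2/(2H)$.
Since $H=\tau^{-o(1)}$, the term $t=0$ of \eqref{eq:cycle} eventually gives
\[
\E(X-x)_+\ge\tau^{(1-\epsilon)^2+o(1)}\ge\tau H .
\]
By \eqref{eq:minlow}, $\mathrm{CVaR}_{1-\tau}(X)\ge x$, while the original policy pays exactly once.
Letting $\gamma\to1$ shows that $\Kho(H)\ge x$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
The projection shows that $\Kho(H)$ suffices.
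Let $1\le K<\Kho(H)$, and choose a CMDP and a policy with $\Rs(G_H^{\bar\pi})>K\Rs(G_H^\pi)$.
We may assume that the state records the time.

Run $m$ independent copies as one CMDP with zero reward.
Let $\mu_t$ be the law of the joint state--action pair under $\pi^{\otimes m}$.
Constrain the risk of each copy by $\Rs(G_H^\pi)$.
For each joint state--action pair, constrain the expected return of its indicator cost by the value under $\pi^{\otimes m}$.
Then $\pi^{\otimes m}$ is feasible.

Suppose that a Markov policy $\pi'$ satisfies these constraints within the factor $K$.
Its state--action laws obey $\mu'_t\le K\mu_t$.
The conditional law of the action given the state under $\mu_t$ is $\bar\pi_t^{\otimes m}$.
By the chain rule for relative entropy,
\[
D_{\mathrm{KL}}\bigl(\Pp^{\pi'}\,\big\|\,(\Pp^{\bar\pi})^{\otimes m}\bigr)\le\sum\nolimits_{t<H}D_{\mathrm{KL}}(\mu'_t\|\mu_t)\le H\log K .
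\]
Relative entropy with respect to a product measure is superadditive.
So the trajectory law of some copy has divergence at most $H\log K/m$ from $\Pp^{\bar\pi}$.
By \eqref{eq:mix}, the risk is a continuous function of the law on this fixed finite trajectory space.
For large $m$, Pinsker's inequality then shows that this copy has risk greater than $K\Rs(G_H^\pi)$, a contradiction.
\end{proof}

\subsection{Derivation of Table~\ref{tab}}

For $\mathrm{CVaR}_{1-\tau}$, we have $h(u)=\min\{1,u/\tau\}$.
The ratio defining $\|Z\|_\sigma$ is constant for $u\le\tau$ and nondecreasing afterwards.
Thus $\|Z\|_\sigma=\Lambda_Z(\tau)/\tau$, and \eqref{eq:psi} gives the first row.
For $\mathrm{Pow}_{1-\tau}$, we have $h(u)=1-(1-u)^{1/\tau}$, which lies between $(1-1/e)\min\{1,u/\tau\}$ and $\min\{1,u/\tau\}$.

For $\mathrm{Wang}_\alpha$, we have $h(u)=\Phi(\Phi^{-1}(u)+\alpha)$, where $\Phi$ is the standard normal distribution function.
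In this paragraph, constants may depend on $\alpha$.
Gaussian tail asymptotics give $h(u)\asymp u\exp(\alpha\sqrt{2\log(1/u)})$ on $(0,1]$, and hence $h(uv)\lesssim h(u)h(v)$.
Since $\varphi(\xi)\le r(1+\xi)$ and $\Rs(1+\xi)<\infty$, it follows that $\|Z\|_\sigma\lesssim rh(1/r)$.
Conversely, $\Pp(Z\ge r)\ge1/(er)$ and concavity of $h$ give $\|Z\|_\sigma\ge rh(1/r)/e$.
Therefore $\|Z\|_\sigma\asymp\exp(\alpha\sqrt{2\log r})$, where $r=2^n$ or $r=\sqrt H$.

\end{document}
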